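# Minimax Regret for Reinforcement Learning with a Terminator Using Advantage-Based Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

In a termination Markov decision process (TerMDP), an observer adds up hidden costs of the agent's actions and ends the episode with a probability that is logistic in the total. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the best known regret bound is $\widetilde O(\sqrt{\kappa S^2A^2H^{8.5}L^3K})$. Here $L$ bounds the costs, and the inverse curvature $\kappa$ can be exponentially large. We show that the minimax regret is $\widetilde\Theta(H^2\sqrt{SAK})$ once $K$ exceeds a polynomial in these parameters, and we attain this rate in polynomial time. Our algorithm, TAILOR, passes control to a backup policy when the accumulated disadvantage of an exploratory policy exceeds a random budget. This reduces low-regret exploration to unconstrained planning in an absorbing MDP. We also show that an additive term polynomial in $\kappa$ is necessary in general, and that $\kappa$ can be avoided entirely when no single step has a large positive cost.

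## 1 Introduction

Agents that learn in the field are often watched by someone who can stop them. A passenger may tolerate one abrupt maneuver from an autonomous car and take the wheel after the fifth. The agent sees when it was stopped, but not which decisions were responsible. Tennenholtz et al. (2022) introduced the TerMDP to model this situation.

Their algorithm has regret $\widetilde O(\sqrt{\kappa S^2A^2H^{8.5}L^3K})$, whereas ordinary episodic MDPs have minimax regret $\widetilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Domingues et al., 2021). To our knowledge, it has remained open how much of this difference is real. In particular, must $\kappa$ multiply $\sqrt K$, and must the regret be linear in $SA$?

We answer both questions negatively and determine the rate. For large $K$, a terminator costs a factor of $\sqrt H$, up to logarithms.

Our algorithm, TAILOR (*Termination-Aware Intervention for Learning with Optimal Regret*), builds on the safe reinforcement learning method of Wagener et al. (2021). They override actions that are disadvantageous relative to a backup policy and represent each override as a transition to an absorbing state. An unconstrained solver can then be used, because the intervention rule enforces the constraint for it. In our setting the constraint is that exploration must have low regret. In each phase, TAILOR:

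1. takes the currently best policy as its backup;
2. designs an experiment by unconstrained planning in the absorbing MDP;
3. runs the experiment under the intervention rule; and
4. halves its estimation error.

Our upper bound assumes a fixed initial state. Its additive term is a polynomial of large degree, which we have not optimized, so it improves on the earlier bound only for large $K$.

## 2 Preliminaries

### 2.1 Notation

There are $S$ states, $A\ge2$ actions and a fixed initial state $s_1$. A *triple* is $i=(h,s,a)$ with $h\le H$, and there are $d=SAH$ triples. A *prefix* is a sequence $\tau=(s_1,a_1,\dots,s_h,a_h)$. We write $i(\tau)$ for its last triple and $x(\tau)\in\{0,1\}^d$ for the indicator of its $h$ triples, omitting $\tau$ when it is clear. There are at most $2(SA)^H$ prefixes.

For a function $f$ of prefixes, $\sum f$ is its sum over the prefixes of one episode. Policies may depend on past states and actions and on private randomness. We write $\rho(z)=1/(1+e^{-z})$, $\|u\|_\Lambda^2=u^\top\Lambda u$, and $\mathsf h^2(Q,Q')=\sum_o(\sqrt{Q(o)}-\sqrt{Q'(o)})^2$.

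### 2.2 Reinforcement Learning with a Terminator

A TerMDP is a model $\mathcal M=(r,P,c)$, all three parts of which are unknown. At a prefix $\tau$ with last triple $i$, the agent receives a reward in $[0,1]$ from a distribution with mean $r_i$. It then observes an independent flag $Y\sim\mathrm{Bernoulli}(p(\tau))$, where the *hazard* is

$$p(\tau)=\rho(x(\tau)^\top c)\quad (h<H),\qquad p(\tau)=1\quad(h=H).$$

If $Y=1$, the episode ends. Otherwise the next state is drawn from $P_i$. Costs are never observed. We absorb the terminator's bias into the first-step costs and set last-step costs to zero in every model.

The agent knows some $L\ge1$ with $\|c\|_\infty\le L$. Let $\kappa\ge4$ be an upper bound on $1/(p(1-p))$ over reachable prefixes with $h<H$. The agent need not know $\kappa$.

**Objective.** Let $V^\pi=\mathbb E^\pi\sum r$ and $\mathrm{gap}(\pi)=V^*-V^\pi$, where $V^*=\max_\pi V^\pi$. The regret of policies $\pi_1,\dots,\pi_K$ is $\mathrm{Reg}(K)=\sum_k\mathrm{gap}(\pi_k)$.

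Fix $\delta\le1/4$ and put $\iota=\log(SAHLK/\delta)$. We write $C$ for an absolute constant and $\mathrm{poly}$ for a quantity at most $(SAHL\kappa\iota)^C$. Both may change between occurrences.

**Challenges.** An individual cost can be much harder to estimate than the sums of costs that determine the value. Separate confidence intervals for the costs are therefore wasteful. A joint confidence ellipsoid avoids this loss, but its radius under adaptive sampling is of order $\sqrt d$. Planning with it also requires optimizing a quadratic form over exponentially many prefixes.

## 3 Method

TAILOR first learns a coarse reference model, then estimates a first-order correction to it in phases.

**Proposition 1 (Informal Guarantee).** *For large $K$, TAILOR has regret $\widetilde O(H^2\sqrt{SAK})$, and no algorithm has a better worst-case rate.*

**Algorithm 1: TAILOR**

1. Run the warm-up and freeze the reference model $\mathcal M^\circ$ (Section 3.1). Set the correction $\hat e=0$.
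2. For $j=0,1,\dots$, put $\varepsilon=2^{1-j}H$ and $n=\lceil C_1H^3d\iota^3/\varepsilon^2\rceil$, and do the following.
   - Compute the backup policy $\mu$ and the intervention rule from $\hat e$ (Section 3.2).
   - If fewer than $n$ episodes remain, play $\mu$ in all of them and stop.
   - Compute proposals $\pi_1,\dots,\pi_n$ in the absorbing MDP (Section 3.3).
   - Run each proposal once under the intervention rule, and recompute $\hat e$.

Here $C_1$ is a large absolute constant. The remaining parameters are

$$G=K^{1/24},\qquad m=\lfloor G^{11}\rfloor,\qquad N_0=G^8,\qquad\lambda=G^6 .$$

### 3.1 Reference Model

The *plug-in model* uses empirical rewards and transitions, chosen arbitrarily where there are no samples. Its costs minimize the logistic loss of the observed flags over $[-L,L]^d$, up to additive error 1. They are then rounded toward zero to multiples of $1/K$.

Let $N_i$ count visits to $i$, and define the *uncertainty* of an episode as $U=\sum 1/(1+N_{i(\tau)})$. In each of $m^2$ warm-up episodes, we play a policy maximizing the expectation of total reward plus $mU$ in the current plug-in model.

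We then freeze the counts and the model $\mathcal M^\circ=(r^\circ,P^\circ,c^\circ)$. Its hazards and expectations are $p^\circ$ and $\mathbb E_\circ$, and we put $w=p^\circ(1-p^\circ)$. Let $V^\circ_\tau(s')$ be its optimal value after surviving $\tau$ and moving to $s'$, with $V^\circ_\tau=0$ at step $H$.

A triple is *known* if $N_i\ge N_0$. A prefix is known if all its triples are. Define

$$e[r',P',\theta'](\tau)=\mathbf 1\{\tau\text{ known}\}\Big(r'_i-r^\circ_i+(1-p^\circ)(P'_i-P^\circ_i)V^\circ_\tau-w\,(P_i^\circ V^\circ_\tau)\,x^\top\theta'\Big).$$

Let $\theta$ equal $c-c^\circ$ on known triples and zero elsewhere. The ideal correction is $\bar e=e[r,P,\theta]$. It defines the *linearized* values and gaps

$$W^\pi=\mathbb E_\circ^\pi\sum(r^\circ+\bar e),\qquad\Delta(\pi)=\max_{\pi''}W^{\pi''}-W^\pi .$$

Define $\widehat W$ and $\widehat\Delta$ in the same way, with $\hat e$ in place of $\bar e$.

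### 3.2 Advantage-Based Intervention

The backup policy $\mu$ is optimal from every history for the dynamics of $\mathcal M^\circ$ and the reward $r^\circ+\hat e$. Let $\widehat{\mathcal A}(\tau)\ge0$ be the disadvantage of the last action of $\tau$ in this problem, that is, the optimal value minus the action's optimal $Q$-value. The performance difference lemma (Kakade and Langford, 2002) gives

$$\widehat\Delta(\pi)=\mathbb E^\pi_\circ\sum\widehat{\mathcal A}.\tag{1}$$

#### 3.2.1 Motivating Example

Suppose we intervene when $\widehat{\mathcal A}>\eta$, as in Wagener et al. (2021). Keeping the loss below $\varepsilon$ requires $\eta=\varepsilon/H$. This blocks actions that our $\varepsilon$-accurate estimates cannot distinguish from optimal ones.

A budget of $\varepsilon$ on the *accumulated* disadvantage removes the factor $H$. However, it can still block a rare branch whose estimated disadvantage is large and wrong. We therefore draw the budget from a heavy-tailed distribution.

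#### 3.2.2 General Rule

Round $\widehat{\mathcal A}$ up to multiples of $\varepsilon/H$, and let $D(\tau)$ be the sum of the rounded values along $\tau$. Let $\bar k\ge0$ be the least integer with $2^{\bar k}\varepsilon\ge\max_\tau D(\tau)$.

**Definition 1.** Before each episode, draw a budget $B\in\{\varepsilon,2\varepsilon,\dots,2^{\bar k}\varepsilon\}$ with $\Pr(B\ge2^k\varepsilon)=2^{-k}$ for $k\le\bar k$. The *intervention set* is

$$\mathcal I=\{\tau: D(\tau)>B\text{ or }\tau\text{ is not known}\}.$$

Given a proposal $\pi$, which does not see $B$, the *shielded policy* $\pi'$ follows $\pi$ until $\pi$ proposes a prefix in $\mathcal I$. It discards that action and follows $\mu$ for the rest of the episode. Prefixes executed before the intervention are *active*.

### 3.3 Absorbing MDP

The absorbing MDP $\widetilde{\mathcal M}$ has the dynamics of $\mathcal M^\circ$, except that an intervention ends the episode. Writing $\sigma(\tau)=\Pr(B\ge D(\tau))$, its expectations are

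$$\widetilde{\mathbb E}^\pi\sum f=\mathbb E_\circ^\pi\sum\mathbf 1\{\tau\text{ known}\}\,\sigma f .$$

**Design.** Put $M_\pi=\widetilde{\mathbb E}^\pi\sum w\,xx^\top$. Start with $\Lambda_0=\lambda I$ and $\nu_0(i)=\nu_0'(i)=\lambda$, and write

$$\beta_t(\tau)=\frac1{\nu_t(i)}+\frac{1-p^\circ(\tau)}{\nu'_t(i)}.$$

For $t=1,\dots,n$, draw $\xi_t\sim\mathcal N(0,\Lambda_{t-1}^{-1})$ and solve the unconstrained problem

$$\pi_t\in\arg\max_\pi\ \widetilde{\mathbb E}^\pi\sum\big(w\,(x^\top\xi_t)^2+H\beta_{t-1}\big).\tag{2}$$

When solving (2), clip the coordinates of $\xi_t$ to $[-1,1]$ and round them to multiples of $1/K$. Then set $\Lambda_t=\Lambda_{t-1}+M_{\pi_t}$. Increase $\nu(i)$ by the probability that $\pi_t$ visits $i$ in $\widetilde{\mathcal M}$, and increase $\nu'(i)$ by the probability that it visits and survives $i$. The design uses no real episodes.

**Estimation.** Run $\pi_1',\dots,\pi'_n$ in $\mathcal M$. Let $y_t$ be the sum of $(Y-p^\circ)x$ over the active prefixes of episode $t$. Set

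$$\hat\theta=\Lambda_n^{-1}\textstyle\sum_t y_t,$$

rounded to multiples of $1/K$.

If $\nu_n(i)\ge2\lambda$, let $\hat r_i$ be the mean reward over this phase's active visits to $i$. If $\nu'_n(i)\ge2\lambda$, define $\hat P_i$ likewise from the observed transitions. In all other cases, including when there are no samples, use $r_i^\circ$ or $P_i^\circ$. The new correction is $\hat e=e[\hat r,\hat P,\hat\theta]$.

**Computation.** Every planning problem depends on a prefix only through its last triple, whether it is known, and the four numbers $x^\top c^\circ$, $x^\top\hat\theta$, $D$ and $x^\top\xi_t$. We have $\|y_t\|_2\le H^{3/2}$, and $\varepsilon\ge K^{-1/2}$ in every executed phase. Hence each of these numbers takes polynomially many values, and $\bar k\le C\iota$.

Backward induction therefore solves each planning problem in polynomial time. An entry of $M_\pi$ is computed by a forward pass with two additional bits of state. Fitting the plug-in costs is a convex program.

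### 3.4 Theoretical Analysis

**Theorem 1 (Regret of TAILOR).** *With probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le CH^2\sqrt{SAK}\,\iota^{5/2}+(SAHL\kappa\iota)^C .$$

*TAILOR uses a number of real arithmetic operations polynomial in $S,A,H,L,K$.*

**Theorem 2 (Lower Bound).** *Let $H\ge4$ and $K\ge H^2SA$. Every algorithm has expected regret at least $H^2\sqrt{SAK}/C$ on some TerMDP with $\kappa\le6H$ and $L=\log(4H)$. This holds even when rewards and transitions are known.*

Every hazard is at least $1/\kappa$, so $\kappa=\Omega(H)$ whenever an episode can reach step $H$ with constant probability. Theorem 2 thus needs no unusually large $\kappa$.

If $K\le(SAHL\kappa\iota)^{C_0}$, Theorem 1 follows from $\mathrm{Reg}(K)\le HK$. We therefore assume the opposite, choosing $C_0$ after $C_1$ so that **every $\mathrm{poly}$ factor in the proof is at most $G$**. The following lemmas hold together with probability $1-\delta$. Omitted proofs are in Appendix A.

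#### 3.4.1 Reference Model

Put $\chi(\pi)=\mathrm{gap}(\pi)+K^{-1/2}$. Let $\mathsf h^2(\pi)$ be the squared Hellinger distance between the laws of an episode of $\pi$ in $\mathcal M$ and in $\mathcal M^\circ$. Here an episode records states, actions, flags and the policy's randomness.

**Lemma 1.** *The warm-up has regret at most $\sqrt K$. After it, every policy satisfies*

$$\mathbb E^\pi U+\mathsf h^2(\pi)\le\mathrm{poly}\cdot G^{-10}\chi(\pi).$$

**Lemma 2.** *Every policy satisfies $|V^\pi-W^\pi|\le\chi(\pi)/2$. Consequently, $\mathrm{gap}(\pi)\le2\Delta(\pi)+2K^{-1/2}$.*

#### 3.4.2 Intervention Rule

The rule makes every proposal cheap to run. It also lets accuracy in $\widetilde{\mathcal M}$ transfer to unshielded policies.

**Lemma 3.** *For every $\pi$, we have $\widehat\Delta(\pi')\le C\iota\varepsilon$. If $\omega=w$ or $\omega\equiv1/H$, and $f$ vanishes on prefixes that are not known, then*

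$$\Big(\mathbb E_\circ^\pi\sum\omega|f|\Big)^2\le\Big(3+\frac{2\widehat\Delta(\pi)}{\varepsilon}\Big)\ \widetilde{\mathbb E}^\pi\sum\omega f^2 .$$

*Proof.* The backup has zero disadvantage, so $\sum\widehat{\mathcal A}\le B$ under $\pi'$. By (1), $\widehat\Delta(\pi')\le\mathbb EB\le(\bar k+1)\varepsilon$.

For the second claim, Cauchy–Schwarz reduces the problem to bounding $\mathbb E^\pi_\circ\sum\omega/\sigma$. By construction, $1/\sigma\le1+2D/\varepsilon$. Let $D_{\rm end}$ be the final value of $D$. Then

$$\mathbb E_\circ^\pi\sum\omega\,(1+2D/\varepsilon)\le\mathbb E_\circ^\pi(1+2D_{\rm end}/\varepsilon).$$

For $\omega\equiv1/H$, this holds because $D$ is nondecreasing. For $\omega=w$, it holds because $w\le p^\circ=\mathbb E_\circ[Y\mid\tau]$ and only the last flag equals one. Finally, (1) and the rounding give $\mathbb E_\circ^\pi D_{\rm end}\le\widehat\Delta(\pi)+\varepsilon$. ∎

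#### 3.4.3 Absorbing MDP

Define

$$\Phi(u)=\max_\pi u^\top M_\pi u,\qquad F_t=\mathbb E_{\xi\sim\mathcal N(0,\Lambda_t^{-1})}\Phi(\xi),\qquad\Psi_t=\max_\pi\widetilde{\mathbb E}^\pi\sum H\beta_t .$$

The design makes a Gaussian vector small under $\Phi$. We then compare the estimation error directly with that vector. In this way, the logarithm of the number of prefixes is paid only once.

**Lemma 4.** *In every executed phase, $F_n+\Psi_n\le CHd\iota^2/n$.*

**Lemma 5.** *Suppose $\mathrm{gap}(\pi'_t)\le C\iota\varepsilon$ for all $t$. Then $\Phi(\hat\theta-\theta)\le CHd\iota^3/n$. Moreover, on known prefixes,*

$$f_1:=\hat r_i-r_i+(1-p^\circ)(\hat P_i-P_i)V^\circ_\tau\quad\text{satisfies}\quad f_1^2\le CH^2\iota\,\beta_n .$$

*Proof of Theorem 1.* We show by induction that, at the start of each phase,

$$|\widehat W^\pi-W^\pi|\le\Delta(\pi)/2+\varepsilon\quad\text{for all }\pi.\tag{3}$$

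Initially $\varepsilon=2H$ and $\widehat W^\pi\in[0,H]$, so (3) follows from Lemma 2.

Assume (3). It implies $|\max\widehat W-\max W|\le\varepsilon$, and hence

$$\Delta\le2\widehat\Delta+4\varepsilon,\qquad\widehat\Delta\le\tfrac32\Delta+2\varepsilon.\tag{4}$$

Lemmas 2 and 3 now give $\mathrm{gap}(\pi_t')\le C\iota\varepsilon$, so Lemma 5 applies.

On known prefixes, the new correction has error

$$\hat e-\bar e=f_1-w\,(P_i^\circ V^\circ_\tau)\,x^\top(\hat\theta-\theta).$$

Apply Lemma 3 to the first term with $\omega\equiv1/H$ and $f=Hf_1$. Apply it to the second with $\omega=w$ and $f=Hx^\top(\hat\theta-\theta)$. By (4) and Lemmas 4 and 5, the new values satisfy

$$|\widehat W^\pi_{\rm new}-W^\pi|\le CH\sqrt{7+\frac{3\Delta(\pi)}\varepsilon}\Big(\sqrt{\iota\Psi_n}+\sqrt{\Phi(\hat\theta-\theta)}\Big)\le C\sqrt{7+\frac{3\Delta(\pi)}\varepsilon}\sqrt{\frac{H^3d\iota^3}{n}} .$$

The constant $C$ here does not depend on $C_1$, which enters the lemmas only through $\mathrm{poly}$ factors. For large $C_1$, the right side is at most $(7\varepsilon+3\Delta(\pi))/20$. This proves (3) with $\varepsilon/2$.

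An executed phase has regret at most $Cn\iota\varepsilon\le C\iota\sqrt{nH^3d\iota^3}$. The phase lengths grow geometrically and are at most $K$, so these terms sum to at most $C\iota\sqrt{KH^3d\iota^3}$.

The final backup has gap at most $8\varepsilon+2K^{-1/2}$, by (4) and Lemma 2. It is played at most $\min\{n,K\}\le\sqrt{nK}$ times, so its regret obeys the same bound. Adding the warm-up regret and substituting $d=SAH$ completes the proof. ∎

## 4 Related Work

The closest work is Tennenholtz et al. (2022). They introduced the model, planning with accumulated cost as a state variable, and confidence intervals for individual costs. Our warm-up uses such intervals. In their bound, $L$ is a Euclidean norm bound. Their extension to history-dependent contexts also has $\sqrt\kappa$ in its leading term (Tennenholtz et al., 2023). Related models include random episode lengths (Mandal et al., 2023), logistic feedback at the end of an episode (Chatterji et al., 2021), and emergency stops (Pronovost et al., 2026).

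For logistic bandits, Faury et al. (2020) moved $\kappa$ into a lower-order term. Their leading term is linear in the dimension, which here is $SAH$. Jun et al. (2021) obtained sharper confidence bounds for fixed designs. The construction in Appendix B.1 is in the spirit of the hard logistic bandits of Dong et al. (2019).

Zhang et al. (2025) combine a reference model with a union bound over trajectories to obtain optimal regret under summed reward feedback, using policy elimination. Gaussian width as a design criterion comes from Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Bonuses of order $1/N$ appear in Ménard et al. (2021), and $\hat\theta$ is a version of Le Cam's one-step estimator.

The backup policy, the advantage-based rule and the absorbing surrogate are due to Wagener et al. (2021). Our random budget can be viewed as inverse gap weighting (Abe and Long, 1999; Foster et al., 2021) applied along a trajectory. The induction (3) follows the pattern of Simchi-Levi and Xu (2022).

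## 5 Conclusion

For large $K$, the minimax regret of learning with a terminator is $\widetilde\Theta(H^2\sqrt{SAK})$, and it is attainable in polynomial time. Advantage-based intervention makes the required experimental design an unconstrained planning problem. The optimal additive term remains open. Appendix B shows that it must be polynomial in $\kappa$ in general, and that the obstruction comes from large single-step costs.

## A Missing Proofs

We use polynomially many concentration events. Each is given failure probability $e^{-C\iota}$, so a union bound leaves total failure probability at most $\delta$.

### A.1 Useful Lemmas

Besides the Hoeffding and Chernoff bounds, we use four standard facts.

**(F1)** For adapted $X_t\in[0,1]$, with probability $1-e^{-s}$, all partial sums satisfy $\sum_t\mathbb E[X_t\mid\text{past}]\le2\sum_tX_t+2s$. This follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and Ville's inequality.

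**(F2)** Let $\Gamma=HI+\sum p(1-p)xx^\top$, summed over all observed prefixes. With probability $1-e^{-C\iota}$, at all times $\|\sum(Y-p)x\|_{\Gamma^{-1}}\le Cd\iota$. This is Theorem 1 of Faury et al. (2020), applied to $x/\sqrt H$ with regularizer 1.

**(F3)** Let $\|u\|=\sup_{a\in\mathcal T}a^\top u$ be a seminorm. Let $X_t$ be independent and centered, with $\|X_t\|\le b$ and $\sup_{a\in\mathcal T}\sum_t\mathbb E(a^\top X_t)^2\le v$. With probability $1-e^{-s}$,

$$\Big\|\sum_t X_t\Big\|\le2\,\mathbb E\Big\|\sum_tX_t\Big\|+C(\sqrt{vs}+bs).$$

This is Talagrand's inequality (Klein and Rio, 2005).

**(F4)** For $\Lambda\succ0$ and $M\succeq0$, we have $\log\det(\Lambda+M)-\log\det\Lambda\ge\log(1+\operatorname{tr}\Lambda^{-1}M)$.

**Lemma 6 (Change of Measure).** *Let $\mathsf h^2=\mathsf h^2(Q,Q')$ and $|f|\le b$. Then*

$$|Qf-Q'f|\le2\sqrt{\mathsf h^2\,Qf^2}+b\,\mathsf h^2.$$

*If also $f\ge0$, the right side is at most $Qf/4+5b\,\mathsf h^2$.*

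*Proof.* Write $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$ and use Cauchy–Schwarz. For the second claim, use $f^2\le bf$ and the AM–GM inequality. ∎

**Lemma 7 (Plug-in Model).** *Throughout the warm-up, the plug-in model $(r',P',c')$ satisfies*

$$(r'_i-r_i)^2+(c'_i-c_i)^2+\mathsf h^2(P'_i,P_i)\le\frac{\mathrm{poly}}{1+N_i}.\tag{5}$$

*For any policy, let $u$ and $u'$ be the means of $U$ in the true and plug-in models. Then $u$ and $u'$ are within a $\mathrm{poly}$ factor of each other. The squared Hellinger distance between the two episode laws, and the squared difference of the two values, are at most $\mathrm{poly}\cdot\min\{u,u'\}$.*

*Proof.* Hoeffding's inequality handles the rewards.

For $h<H$, let $N'_i$ count the observed transitions from $i$. Each visit survives with probability at least $1/\kappa$, so (F1) gives $N_i/\kappa\le2N_i'+C\iota$. The Chernoff bound and $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$, applied to each next state, give $\mathsf h^2(P_i',P_i)\le CS\iota/(1+N_i')$.

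For the costs, $\rho'(z+t)\ge\rho'(z)e^{-|t|}$ implies

$$\log(1+e^{z+y})-\log(1+e^z)-\rho(z)y\ge\rho'(z)\,\frac{y^2}{2+|y|}.$$

Let $\ell$ be the logistic loss, and let $c+v\in[-L,L]^d$. Since $|x^\top v|\le2HL$, (F2) gives

$$\ell(c+v)-\ell(c)\ge\frac{\|v\|_\Gamma^2-4HdL^2}{4HL}-Cd\iota\|v\|_\Gamma.\tag{6}$$

The approximate minimizer therefore has $\|v\|_\Gamma\le\mathrm{poly}$. Hence the sum of $(x^\top v)^2$ over observed prefixes with $h<H$ is at most $\kappa\|v\|_\Gamma^2\le\mathrm{poly}$. At every visit to $i$, the coordinate $v_i$ is the difference between the values of $x^\top v$ at two consecutive prefixes, where the empty prefix has value zero. Thus $N_iv_i^2\le\mathrm{poly}$. Together with $|v_i|\le2L$ and the rounding error $1/K$, this proves (5).

The functions $\sqrt\rho$ and $\sqrt{1-\rho}$ are Lipschitz. So by (5), the two laws of the next flag and state have squared Hellinger distance at most $\mathrm{poly}\cdot U$ at each prefix of an episode.

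Consider the hybrid laws that use the true model for the first $h$ steps and the plug-in model afterwards. Consecutive hybrids have squared distance at most $\mathrm{poly}\cdot u$. By the triangle inequality, so do the two episode laws. Exchanging the models gives the bound $\mathrm{poly}\cdot u'$. The remaining claims follow from (5) and Lemma 6, applied to $U\le H$ and to $\sum r\le H$. ∎

### A.2 Proofs for the Reference Model

*Proof of Lemma 1.* Let $u_t,u_t'$ be as in Lemma 7 before warm-up episode $t$, and let $\pi_t$ be the policy played. The plug-in value of any $\pi$ has error at most

$$\mathrm{poly}\sqrt{u'_t(\pi)}\le\frac m2u_t'(\pi)+\frac{\mathrm{poly}}m.$$

The choice of $\pi_t$ therefore gives

$$\mathrm{gap}(\pi_t)+\frac m2u'_t(\pi)\le\mathrm{gap}(\pi)+\frac{3m}2u'_t(\pi_t)+\frac{\mathrm{poly}}m .$$

The realized uncertainties sum to at most $d(1+\log K)$. By (F1) and Lemma 7, $\sum_tu'_t(\pi_t)\le\mathrm{poly}$. Summing over the $m^2$ episodes yields

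$$\sum_t\mathrm{gap}(\pi_t)+\frac m2\sum_tu'_t(\pi)\le m^2\,\mathrm{gap}(\pi)+\mathrm{poly}\cdot m .$$

Taking $\pi$ optimal bounds the regret by $\mathrm{poly}\cdot m\le\sqrt K$.

Counts only increase, so the final uncertainty satisfies $\mathbb E^\pi U\le u_t(\pi)\le\mathrm{poly}\cdot u'_t(\pi)$ for every $t$. Hence

$$\mathbb E^\pi U\le\mathrm{poly}\cdot\big(\mathrm{gap}(\pi)/m+1/m^2\big)\le\mathrm{poly}\cdot G^{-10}\chi(\pi).$$

Lemma 7 gives the same bound for $\mathsf h^2(\pi)$. ∎

*Proof of Lemma 2.* Let $\mathcal A^\circ\in[0,H]$ be the optimal disadvantage in $\mathcal M^\circ$. Define the residual

$$R=r_i+(1-p)P_iV^\circ_\tau-r^\circ_i-(1-p^\circ)P^\circ_iV^\circ_\tau .$$

Telescoping the optimal values of $\mathcal M^\circ$ along an episode in each model gives

$$V^\pi-W^\pi=\mathbb E^\pi\sum(R-\bar e)+(\mathbb E^\pi-\mathbb E^\pi_\circ)\sum\bar e-(\mathbb E^\pi-\mathbb E_\circ^\pi)\sum\mathcal A^\circ .$$

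We bound the three terms, writing $\chi=\chi(\pi)$.

*First term.* On a known prefix,

$$R-\bar e=-(p-p^\circ-w\,x^\top\theta)\,P_i^\circ V^\circ_\tau-(p-p^\circ)(P_i-P_i^\circ)V^\circ_\tau .$$

By Taylor's theorem and (5), this has absolute value at most $\mathrm{poly}\cdot U$. If a prefix is not known, then $|R-\bar e|\le H\le H(1+N_0)U$. Lemma 1 bounds the first term by $\mathrm{poly}\cdot G^{-2}\chi$.

*Second term.* By (5), $(\sum\bar e)^2\le\mathrm{poly}\cdot U\le\mathrm{poly}$. Lemmas 1 and 6 bound this term by $\mathrm{poly}\cdot G^{-10}\chi$.

*Third term.* By Lemmas 1 and 7, the true and reference values of every policy differ by at most

$$\mathrm{poly}\sqrt{G^{-10}\chi}\le\mathrm{gap}(\pi)+\mathrm{poly}\cdot G^{-10}.$$

In particular, the optimal reference value is at most $V^*+\mathrm{poly}\cdot G^{-10}$. Since $\chi\ge G^{-12}$,

$$\mathbb E_\circ^\pi\sum\mathcal A^\circ\le2\,\mathrm{gap}(\pi)+\mathrm{poly}\cdot G^{-10}\le\mathrm{poly}\cdot G^2\chi .$$

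As $0\le\sum\mathcal A^\circ\le H^2$, Lemma 6 bounds the third term by $\mathrm{poly}\cdot G^{-4}\chi$.

Altogether, $|V^\pi-W^\pi|\le\chi/2$. Applying this to $\pi$ and to an optimal policy gives $\Delta(\pi)\ge\mathrm{gap}(\pi)/2-K^{-1/2}$. ∎

### A.3 Proofs for the Absorbing MDP

We repeatedly use $\widetilde{\mathbb E}^\pi\sum w\le\mathbb E_\circ^\pi\sum p^\circ=1$.

*Proof of Lemma 4.* By Gaussian tail bounds and a union bound over prefixes, with high probability all $t$ and $\tau$ satisfy

$$\|\xi_t\|_\infty\le1,\qquad(x^\top\xi_t)^2\le CH\iota\,\|x\|^2_{\Lambda_{t-1}^{-1}} .$$

Rounding $\xi_t$ then changes the objective (2) by at most $2H^2/K$. Both parts of that objective are nonnegative, so

$$\frac{\Phi(\xi_t)+\Psi_{t-1}}2\le\frac{4H^2}K+CH\iota\operatorname{tr}(\Lambda_{t-1}^{-1}M_{\pi_t})+H\sum_i\Big(\frac{\nu_t(i)-\nu_{t-1}(i)}{\nu_{t-1}(i)}+\frac{\nu'_t(i)-\nu'_{t-1}(i)}{\nu'_{t-1}(i)}\Big).$$

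Each trace is at most $H/\lambda\le1$. By (F4), the traces sum over $t$ to at most $Cd\iota$. The same argument in dimension one bounds the sum for each counter by $C\iota$. Since $n\le K$ and $H\le d$,

$$\sum_t\big(\Phi(\xi_t)+\Psi_{t-1}\big)\le CHd\iota^2 .$$

We have $\Phi(\xi)\le H\|\xi\|_2^2$, so conditionally on the past, $\mathbb E\,\Phi(\xi_t)^5\le\mathrm{poly}/\lambda^5\le1/K$. Use $\Phi\le\min\{\Phi,1\}+\Phi^5$ and apply (F1) to $\min\{\Phi(\xi_t),1\}$. This gives $\sum_t(F_{t-1}+\Psi_{t-1})\le CHd\iota^2$.

Finally, $\Psi_t$ is nonincreasing. So is $F_t$, because adding an independent centered Gaussian cannot decrease the mean of the convex function $\Phi$. ∎

*Proof of Lemma 5.* Condition on the past and on the design, so that the $n$ episodes are independent. Write $\Lambda=\Lambda_n$ and $F=F_n$. Since $n\varepsilon\le\mathrm{poly}\cdot\sqrt K$, Lemma 1 gives

$$\sum_t\big(\mathbb E^{\pi_t'}U+\mathsf h^2(\pi'_t)\big)\le\mathrm{poly}\cdot G^2.\tag{7}$$

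Define the seminorm $\|u\|=\sqrt{\Phi(u)}$. Every $\pi$ has $\operatorname{tr}(\Lambda^{-1}M_\pi)=\mathbb E\,\xi^\top M_\pi\xi\le F$, so

$$\|u\|\le\sqrt F\,\|u\|_\Lambda.\tag{8}$$

*Mean.* On active prefixes, $|p-p^\circ-w\,x^\top\theta|\le(x^\top\theta)^2\le\mathrm{poly}\cdot U$. Thus $\mathbb Ey_t$ differs by at most $\mathrm{poly}\cdot\mathbb E^{\pi_t'}U$ from the true mean of

$$z_t=\sum_{\rm active}w\,xx^\top\theta.$$

The mean of $z_t$ in $\mathcal M^\circ$ is $M_{\pi_t}\theta$, and $\|z_t\|_2^2\le\mathrm{poly}\cdot U$. Applying Lemma 6 to each coordinate and using (7),

$$\Big\|\sum_t\mathbb Ey_t-(\Lambda-\lambda I)\theta\Big\|_2\le\mathrm{poly}\cdot G^2 .$$

By (5), $\|\theta\|_2^2\le\mathrm{poly}/N_0$. Therefore

$$\Big\|\Lambda^{-1}\sum_t\mathbb Ey_t-\theta\Big\|_\Lambda\le\mathrm{poly}\cdot\Big(\frac{G^2}{\sqrt\lambda}+\sqrt{\frac\lambda{N_0}}\Big)\le1.\tag{9}$$

*Covariance.* In $\mathcal M^\circ$, the vector $y_t$ is a sum of martingale differences with second moment $M_{\pi_t}$. Apply Lemma 6 to $(a^\top y_t)^2\le H^3\|a\|_2^2$ and use (7). In the true model, this gives

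$$\sum_t\mathbb E\,y_ty_t^\top\preceq\tfrac54(\Lambda-\lambda I)+\mathrm{poly}\cdot G^2I\preceq2\Lambda.\tag{10}$$

*Fluctuation.* Put $q_t=\Lambda^{-1/2}y_t$, and let $Z$ be the largest eigenvalue of $\sum_tq_tq_t^\top$. By independence, $\|q_t\|_2^2\le H^3/\lambda$ and (10),

$$\mathbb E\Big\|\sum_t(q_tq_t^\top-\mathbb Eq_tq_t^\top)\Big\|_{\rm Frob}^2\le\sum_t\mathbb E\|q_t\|_2^4\le\frac{2dH^3}\lambda\le1 .$$

Hence $\mathbb EZ\le3$.

Let $X_t=\Lambda^{-1}(y_t-\mathbb Ey_t)$, and let $g_t$ be independent standard Gaussians. Given the $y_t$, the vector $\Lambda^{-1}\sum_tg_ty_t$ is Gaussian with covariance at most $Z\Lambda^{-1}$. Gaussian symmetrization gives

$$\mathbb E\Big\|\sum_tX_t\Big\|\le\sqrt{2\pi}\;\mathbb E\Big\|\Lambda^{-1}\sum_tg_ty_t\Big\|\le\sqrt{2\pi F\,\mathbb EZ}\le C\sqrt F .$$

By (8), every linear functional $a$ in the supremum defining the seminorm has $\|a\|^2_{\Lambda^{-1}}\le F$. So (F3) applies with $v=2F$, by (10), and with $b=2\sqrt{FH^3/\lambda}$. It yields $\|\sum_tX_t\|\le C\sqrt{F\iota}$.

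Rounding $\hat\theta$ contributes at most $H/K$ to the seminorm. Combining these bounds with (8), (9) and Lemma 4 proves the first claim.

*Rewards and transitions.* Consider a counter $\nu\in\{\nu_n(i),\nu_n'(i)\}$ of a known triple. Its associated error is $\hat r_i-r_i$ or $(\hat P_i-P_i)V_\tau^\circ$, respectively.

If $\nu<2\lambda$, the reference estimate is used. By (5), its squared error is at most $\mathrm{poly}/N_0\le1/\nu$.

If $\nu\ge2\lambda$, Lemma 6 and (7) show that the expected number of samples is at least $\frac34(\nu-\lambda)-\mathrm{poly}\cdot G^2\ge\nu/4$. By Chernoff's bound, there are at least $\nu/8$ samples. The vector $V^\circ_\tau$ was fixed before the phase and depends only on $h$ and $x^\top c^\circ$. It thus takes at most $2HLK+1$ values for each $h$. Hoeffding's inequality, with a union bound over these values and the sample size, bounds the squared error by $CH^2\iota/\nu$.

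The second claim follows because $(1-p^\circ)^2\le1-p^\circ$. ∎

### A.4 Proof of the Lower Bound

*Proof of Theorem 2.* All rewards equal 1, and all transitions are uniform. The first-step cost is $-\log(4H)$. Put $\alpha=\frac12\sqrt{SA/K}\le1/(2H)$.

For each state and each step $2\le h\le H/2$, choose a *good* action independently and uniformly. It has cost 0, and the other actions have cost $\alpha$. All remaining costs are zero. Before step $H$, every hazard lies in $[1/(5H),1/(2H)]$, so $\kappa\le6H$.

An optimal policy always takes good actions. At step $h\le H/2$ with accumulated cost $z$, the optimal $Q$-value is $\sum_{t=0}^{H-h}(1-\rho(z))^t$. Its derivative in $z$ has magnitude

$$\sum_{t=0}^{H-h}t\rho(z)(1-\rho(z))^t\ge\frac{H^2}8\cdot\frac1{5H}\cdot\frac12=\frac H{80}.$$

By the performance difference lemma, the expected regret is at least $H\alpha/80$ times the expected number of bad actions taken.

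Fix $(h,s)$ and all other good actions. Let $\mathbb P_a$ be the law of the interaction when $a$ is good at $(h,s)$. Let $\mathbb P_0$ be the law when every action there costs $\alpha$. Let $N$ count visits to $(h,s)$, and let $N_a$ count those that use action $a$.

One such use shifts at most $H$ logits by $\alpha$. Each shift contributes at most $\alpha^2/(4H)$ to the divergence. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\alpha^2\mathbb E_0N_a/4$. Since $\mathbb E_0N\le K/S$, this divergence is at most $1/16$ on average over $a$.

The events $\{N_a>N/2\}$ are disjoint, so Pinsker's inequality gives

$$\frac1A\sum_a\mathbb P_a(N_a>N/2)\le\frac12+\frac1{\sqrt{32}} .$$

Each episode visits $(h,s)$ with conditional probability at least $1/(2S)$. Therefore $\mathbb P_a(N<K/(4S))\le e^{-K/(16S)}\le e^{-2}$.

With average probability at least $1/6$, the agent thus takes at least $K/(8S)$ bad actions at $(h,s)$. Summing over the $S(\lfloor H/2\rfloor-1)\ge SH/5$ pairs gives expected regret at least $H^2\alpha K/C$, as claimed. ∎

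## B Additional Discussion of $\kappa$

### B.1 Necessity of the Additive Term

**Proposition 2.** *For each $n\ge5$, there is a family of TerMDPs with $S=1$, $A=2$, $H=n+2$, $L=6n$ and $\kappa=4e^{6n}$ on which every algorithm has worst-case expected regret $\Omega(\min\{K,\kappa^{1/10}\})$.*

*Proof.* Hide a uniformly random string in $\{0,1\}^n$. In the first $n$ steps, each action that disagrees with the string costs 4, and the first step has an additional cost $-6n$. Step $n+1$ costs $6n$. The only reward is 1, at step $n+2$. Then $V^*\ge0.4$.

Couple this environment with one that always terminates at step $n+1$. In the latter, the agent's actions are independent of the hidden string. On any one of these action sequences, the two environments disagree with probability at most

$$ne^{-2n}+\Big(\frac{1+e^{-4}}2\Big)^n\le2(0.51)^n .$$

During the first $K'=\min\{K,\lfloor1.9^n/20\rfloor\}$ episodes, they therefore agree throughout with probability at least $0.9$. On that event no reward is collected. The expected regret is at least $0.3K'$, and $1.9^n\ge(\kappa/4)^{1/10}$. ∎

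### B.2 Small Single-Step Costs

The preceding instance has one step with a large positive cost. Without such steps, $\kappa$ is unnecessary. The algorithm below is not computationally efficient, and we do not optimize its polynomial factor.

**Proposition 3.** *Suppose $c_i\le c_+$ for all $i$, where $c_+\ge0$. Some algorithm has expected regret at most $(SAHL\iota)^C e^{c_+/2}\sqrt K$ for every $K$, with $\delta=1/(4K)$.*

*Proof.* In this proof, $\mathrm{poly}$ contains no factor of $\kappa$. Keep the models $(r',P',c')$ that meet three conditions:

- $r_i'$ is within $C\sqrt{\iota/(1+N_i)}$ of its empirical value;
- $P_i'$ is within $\ell_1$ distance $C\sqrt{S\iota/(1+N'_i)}$ of its empirical value;
- $c'\in[-L,L]^d$ and $\ell(c')\le\min\ell+\mathrm{poly}$, with the minimum taken over the same box.

By the concentration bounds in Lemma 7 and by (6), with probability $1-\delta$ the true model is always kept, and every kept model has $\|c'-c\|_\Gamma\le\mathrm{poly}$.

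Play an optimal policy $\pi$ of the kept model with the highest optimal value. Optimism and telescoping give

$$\mathrm{gap}(\pi)\le\mathbb E^\pi\sum\Big(|r_i'-r_i|+H(1-p)\|P'_i-P_i\|_1+H(p-p')_+\Big).$$

A visit increments $N_i$, and it increments $N_i'$ with probability $1-p$. So the first two terms total at most $\mathrm{poly}\cdot\sqrt K$ in expectation.

Since $\log\rho$ is 1-Lipschitz, $(p-p')_+\le p\,|x^\top(c'-c)|\le\mathrm{poly}\cdot p\,\|x\|_{\Gamma^{-1}}$. Write $z=x^\top c$, so that $p/(1-p)=e^z$. Summing only over steps $h<H$, Cauchy–Schwarz gives

$$\Big(\mathbb E^\pi\sum p\,\|x\|_{\Gamma^{-1}}\Big)^2\le\Big(\mathbb E^\pi\sum e^z\Big)\Big(\mathbb E^\pi\sum p(1-p)\|x\|^2_{\Gamma^{-1}}\Big).$$

Each step raises $z$ by at most $c_+$, and reaching it requires surviving the previous step. Therefore

$$\mathbb E^\pi\sum e^z\le e^{c_+}\Big(1+\mathbb E^\pi\sum(1-p)e^z\Big)=e^{c_+}\Big(1+\mathbb E^\pi\sum p\Big)\le2e^{c_+}.$$

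The sum inside the second factor is at most $H$ in each episode. By (F4), it totals at most $\mathrm{poly}$ over all episodes. Applying Cauchy–Schwarz over the $K$ episodes completes the proof. ∎
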